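# Asymptotic Directions of All Orders for Definable Nonexpansive Dynamics with Applications in Quasiconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider evolution inclusions governed by time-dependent operators that are m-accretive for an arbitrary norm on $\mathbb{R}^n$ and definable in an o-minimal structure. We prove that all solutions stay at bounded distance from one curve with coordinates in a Hardy field. Hence they share their asymptotic directions of first, second and every higher order. The same holds for the orbits of a definable nonexpansive mapping. For a definable, proper, lsc, quasiconvex function without minimizers, all unbounded descent sequences made of bounded proximal steps and square summable gradient steps follow one curve, up to a convergent remainder. Finally, we answer a question of Flores-Bazán, Hadjisavvas, Lara and Montenegro: the asymptotic function inherits quasiconvexity in the definable case, but not in general.

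**Keywords** Quasiconvexity · Higher order asymptotic cones · Accretive operators · O-minimal structures · Hardy fields

**Mathematics Subject Classification** 90C26 · 47H06 · 47H09 · 03C64

## 1 Introduction

When an optimization problem has no solution, the methods applied to it typically escape to infinity. Asymptotic cones list the directions available for this escape. Second order asymptotic cones [2] list the directions that can remain once the leading one is subtracted, and they were studied in connection with quasiconvex minimization in [1]. These objects are defined through subsequences. They do not tell whether a given method has a direction of first, second or higher order, nor whether different methods have the same ones.

Convexity alone does not settle this. Even the first direction may fail to exist, both for gradient curves of smooth convex functions [3] and for orbits of nonexpansive mappings [4]. Ryu [4] asks for general conditions that ensure its existence. We assume that the data are definable in an o-minimal structure, which covers semialgebraic data and data built with exponentials and logarithms.

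Several positive results are known.

- For linear classifiers with convex decreasing losses, gradient descent and the regularization path have the same first direction whenever either has one [5].
- Gradient trajectories have a first direction at infinity for semialgebraic $C^1$ potentials [6] and for all definable ones [7]. Non-oscillation of gradient trajectories is treated in the recent preprints [8,9]. We claim nothing new for smooth gradient flows.
- For the Shapley operator $T$ of a definable stochastic game, $T^j(0)/j$ converges [10]. For finite games, $T^j(0)$ has an expansion with remainder $O(\log j)$ [11].

Our main result, Theorem 3.1, needs no potential, no smoothness and no inner product. In this generality solutions do oscillate, as plane rotations show. The theorem says that the oscillation is confined to a bounded term, so that the directions of all orders exist.

The idea of forcing a missing solution into a maximal Hardy field comes from the work of Aschenbrenner, van den Dries and van der Hoeven on algebraic differential equations [12], although we do not use their theorems. We also reduce the problem to a definable graph along which the motion is generic. A reduction of this kind is used for gradient trajectories in [9].

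Section 2 recalls asymptotic cones, Hardy fields and accretive operators, and Section 3 proves the main theorem. Section 4 treats quasiconvex descent methods, nonexpansive iterations, and the problem left open in [1].

## 2 Preliminaries and Basic Notions

The Euclidean norm is denoted by $|\cdot|$, and the normal cone of a closed convex set $K$ by $N_K$. For $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ we write $S_\alpha(f):=\{x: f(x)\le\alpha\}$.

### 2.1 Asymptotic Cones and Directions of Higher Order

**Definition 2.1** Let $K\subseteq\mathbb{R}^n$. A vector $v$ belongs to $K^{\infty k}[u_1,\dots,u_{k-1}]$ if there are $x_j\in K$ and $r_{1,j},\dots,r_{k,j}\to+\infty$ such that $r_{i+1,j}/r_{i,j}\to0$ for $i<k$, and
$$\frac{1}{r_{k,j}}\Big(x_j-\sum_{i<k}r_{i,j}u_i\Big)\to v .$$

For $k=1$ this is the asymptotic cone $K^\infty$, and for $k=2$ it is the second order cone of [1,2]. As in [1], we set $\operatorname{epi}f^\infty:=(\operatorname{epi}f)^\infty$ and
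$$f_q^\infty(u):=\sup_{x\in\operatorname{dom}f,\ t>0}\frac{f(x+tu)-f(x)}{t}.$$

**Definition 2.2** A curve or sequence $x$ has the *asymptotic flag* $(u_1,\dots,u_k)$ if

- the vectors $u_i$ are orthonormal;
- $r_i:=\langle x,u_i\rangle\to+\infty$ for all $i$, and $r_{i+1}/r_i\to0$ for $i<k$;
- the remainder $x-\sum_i r_iu_i$ is bounded.

The flag is unique when it exists, and it is unchanged by bounded perturbations of $x$. It is empty exactly when $x$ is bounded. If $x$ eventually lies in $K$, then $u_i\in K^{\infty i}[u_1,\dots,u_{i-1}]$ for all $i$. If the remainder converges, every linear functional of $x$ has a limit in $[-\infty,+\infty]$. This is convergence in the astral space of [13], where such decompositions are studied systematically.

### 2.2 Definable Sets and Hardy Fields

We fix an o-minimal structure $\mathcal S$ on the real field, and "definable" refers to it. By [14] we may enlarge $\mathcal S$ so that $\exp$ is definable. We use the monotonicity theorem, $C^k$ cell decomposition, definable choice, dimension theory and the mean value theorem. All of them hold in every elementary extension of $\mathcal S$; see [15].

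**Definition 2.3** An *$\mathcal S$-Hardy field* is a set of germs at $+\infty$ of $C^1$ functions that contains the identity germ $t$, is closed under differentiation, and is closed under composition with definable functions $\mathbb{R}^m\to\mathbb{R}$.

The germs of definable functions form such a field. By Zorn's lemma there is a maximal one, and **we fix a maximal $\mathcal S$-Hardy field $H$.**

Let $h\in H^m$. Composing with an indicator function shows that $h(t)$ is eventually inside or eventually outside any given definable set. Thus $H$ is an ordered field whose elements are eventually monotone. By definable choice and induction on formulas, $H$ is an elementary extension of $\mathcal S$; compare [16, Section 5].

A set $X\subseteq H^d$ that is *$H$-definable*, that is, definable with parameters $h\in H^m$, has fibres $X_t\subseteq\mathbb{R}^d$, obtained by replacing $h$ with $h(t)$. The same applies to mappings. We call *transfer* the fact that a first order statement about such objects holds in $H$ if and only if it holds for their fibres at all large $t$.

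**Lemma 2.1** *Let $F$ be $H$-definable, and let $\xi$ be a $C^1$ germ in $\mathbb{R}^d$ with $\xi'(t)=F_t(\xi(t))$. Suppose that, for every $H$-definable $X\subseteq H^d$, either $\xi(t)\in X_t$ eventually or $\xi(t)\notin X_t$ eventually. Then $\xi\in H^d$.*

*Proof* Consider the germs $g(h,\xi)$, with $g$ definable and $h$ a tuple from $H$. They are closed under definable functions. The domain of $g$ splits into finitely many cells, on each of which $g$ is the restriction of a definable $C^1$ function $\tilde g$ on an open set. The curve $(h,\xi)$ eventually stays in one cell. Hence $g(h,\xi)$ is $C^1$, and its derivative $D\tilde g(h,\xi)(h',F(\xi))$ is a germ of the same form. These germs form an $\mathcal S$-Hardy field containing $H$, which equals $H$ by maximality. □

For scalar or vector germs, $a\preceq b$ means $|a|=O(|b|)$, and $a\prec b$ means $|a|=o(|b|)$. We put $\rho^\dagger:=\rho'/\rho$. A germ is *integrable* if its norm has a finite integral on some half-line.

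**Lemma 2.2** *The following assertions hold.*

(a) *Every element of $H$ has its primitives in $H$.*

(b) *If $a,\rho\in H$ and $\rho\to+\infty$, then $a\preceq\rho\Leftrightarrow a'\preceq\rho'$ and $a\prec\rho\Leftrightarrow a'\prec\rho'$. If also $a\to+\infty$ and $a\preceq\rho$, then $a^\dagger\preceq\rho^\dagger$.*

(c) *A bounded element of $H$ has an integrable derivative. If $a\in H$ is integrable and $b\in H$ is not, then $a\prec b$.*

(d) *Every $y\in H^n$ has an asymptotic flag, with convergent remainder.*

*Proof* (a) If $\xi'\in H$ and $h\in H$, then $\xi-h$ is eventually monotone, so its sign is eventually constant. By o-minimality, Lemma 2.1 applies.

(b) Every quotient in $H$ has a limit in $[-\infty,+\infty]$, so l'Hôpital's rule applies. For the last assertion, use $\log a\preceq\log\rho$.

(c) This follows from eventual monotonicity and the existence of $\lim|a/b|$.

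(d) If $y$ is unbounded, put $u_1:=\lim y/|y|$ and repeat with $y-\langle y,u_1\rangle u_1$. After at most $n$ steps the remainder is bounded, hence convergent. □

We use (a)–(c) without further mention.

### 2.3 Accretive Operators

Let $\|\cdot\|$ be any norm on $\mathbb{R}^n$, not necessarily definable. Fix $C\ge1$ with $C^{-1}|\cdot|\le\|\cdot\|\le C|\cdot|$.

An operator $A:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ is *m-accretive* if, for every $\lambda>0$, the resolvent $J_\lambda:=(I+\lambda A)^{-1}$ is everywhere defined, single-valued and nonexpansive for $\|\cdot\|$. For the Euclidean norm these are the maximal monotone operators. Another example is $I-T$ with $T$ nonexpansive. We have
$$|z_1-z_2|\le C^2\,|z_1-z_2+\lambda(z_1^*-z_2^*)|\qquad\text{for } z_i^*\in A(z_i),\ \lambda>0. \tag{1}$$

Let each $A_t$ be m-accretive, and let $x_1,x_2$ be locally absolutely continuous with $e_i(t)-x_i'(t)\in A_t(x_i(t))$ a.e. Then
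$$\frac{d}{dt}\|x_1-x_2\|\le\|e_1-e_2\|\quad\text{a.e.} \tag{2}$$
Indeed, for $z=x_1-x_2$ and $\lambda\downarrow0$,
$$\|z(t)\|\le\|z(t)+\lambda(e_1-e_2-z')(t)\|\le\|z(t-\lambda)\|+\lambda\|e_1(t)-e_2(t)\|+o(\lambda).$$

## 3 Non-Oscillation at Infinity up to a Bounded Term

**Theorem 3.1** *Let $(A_t)_{t\ge t_0}$ be operators on $\mathbb{R}^n$ that are m-accretive for one norm, and suppose that $\{(t,z,z^*):z^*\in A_t(z)\}$ is definable. Then there are $y,e\in H^n$, with $e$ integrable, such that*
$$e(t)-y'(t)\in A_t(y(t))\quad\text{for all large }t.$$
*Consequently, every locally absolutely continuous solution of $x'\in-A_t(x)$ on a half-line satisfies $x(t)=y(t)+O(1)$, and all these solutions have the same asymptotic flag.*

The last sentence follows from the first by (2) and Lemma 2.2(d). The rest of this section proves the first.

Let $A$ be the operator on $H^n$ with fibres $A_t$. By transfer, its resolvents exist and (1) holds for all positive $\lambda\in H$. We call $e\in H^n$ a *residual* of $p\in H^n$ if $e-p'\in A(p)$. **We assume, for a contradiction, that no residual is integrable.**

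We shall see that approximate solutions can always be improved, which gives a nested family of balls. We then construct a point common to all the balls. It yields an approximate solution that cannot be improved.

### 3.1 Improving an Approximate Solution

For $\rho\in H$ with $\rho\to+\infty$, call $p$ a *$\rho$-solution* if it has a residual $e\preceq\rho'$. Let $\mathcal R$ be the set of those $\rho$ for which a $\rho$-solution exists. If $\rho\in\mathcal R$, then $\mathcal R$ contains every positive $\tau\in H$ with $\rho\preceq\tau$. By (2), any two $\rho$-solutions differ by $O(\rho)$.

**Lemma 3.1** *The set $\mathcal R$ is nonempty, and for each $\rho\in\mathcal R$ there is $\sigma\in\mathcal R$ with $\sigma\prec\rho$. No residual satisfies $e\preceq\sigma'$ for all $\sigma\in\mathcal R$.*

*Proof* Every point of $\operatorname{dom}A$ has a residual, and for every residual $e$, a primitive of $|e|$ belongs to $\mathcal R$.

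Let $p$ be a $\rho$-solution with residual $e\preceq\rho'$. Put $\lambda:=\rho/\rho'$ and $z:=J_\lambda(p-\lambda p')-p$. Since $p=J_\lambda(p-\lambda p'+\lambda e)$, we have $z\preceq\rho$. Moreover, $-p'-z/\lambda\in A(p+z)$, so $p+z$ has the residual
$$e^+=z'-z/\lambda=\rho\,(z/\rho)'.$$
Now $(z/\rho)'$ is integrable and $\rho^\dagger$ is not, whence $e^+\prec\rho'$. Take for $\sigma$ a primitive of $|e^+|$.

The last assertion follows by applying this with $\rho$ a primitive of $|e|$. □

From now on $\rho,\sigma,\tau$, with or without indices, denote elements of $\mathcal R$. Define
$$B_\rho:=\{z\in H^n:\ z-p\preceq\rho\},$$
where $p$ is any $\rho$-solution. These sets are convex and do not depend on $p$. They satisfy $B_\sigma\subseteq B_\rho$ whenever $\sigma\preceq\rho$.

### 3.2 A Generic Parametrization

**Lemma 3.2** *There are $d\in\{0,\dots,n\}$, $\rho_0\in\mathcal R$ and an ordering of the coordinates with the following properties. Here $\pi$ is the projection on the first $d$ coordinates and $V_\rho:=\pi(B_\rho)$.*

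(a) *On an open set containing $V_{\rho_0}$ there is an $H$-definable $C^1$ mapping $\Psi(v)=(v,\psi(v))$ with $|\partial_i\psi_j|\le1$, such that $\Psi(V_\sigma)\subseteq B_\sigma$ for all $\sigma\preceq\rho_0$.*

(b) *Every $H$-definable subset of $H^d$ contains some $V_\sigma$ or is disjoint from some $V_\sigma$. The latter holds if its dimension is less than $d$.*

*Proof* Call an $H$-definable set *adherent* if it meets every $B_\rho$. Let $d$ be the least dimension of an adherent set. If a finite union is adherent, so is one of its members.

A set of dimension $d$ is a finite union of sets of smaller dimension and of graphs, in suitably ordered coordinates, of $C^1$ mappings $\psi$ on open sets $U\subseteq H^d$ with $|\partial_i\psi_j|\le1$. To see this, split its regular part according to the largest Plücker coordinate of the tangent space, and apply cell decomposition. Thus one such graph $\Gamma$ is adherent.

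The frontier $\operatorname{cl}\Gamma\setminus\Gamma$ has dimension less than $d$, so it misses some $B_{\rho_0}$. Take $v_0\in U$ with $\Psi(v_0)\in B_{\rho_0}$. Suppose some $v\in V_{\rho_0}$ lies outside $U$. The segment from $v_0$ to $v$ has a first point outside $U$. As $\Psi$ is Lipschitz before that point, its limit there is a frontier point lying in $B_{\rho_0}$, which is impossible. So $V_{\rho_0}\subseteq U$. Since $\Gamma$ meets $B_\sigma$ and $\Psi$ is Lipschitz on $V_{\rho_0}$, (a) follows.

If $\dim X<d$, then $\Psi(X\cap U)$ is not adherent, so $X$ misses some $V_\sigma$ by (a). For general $X$, apply this to its boundary. A convex set that misses the boundary of $X$ lies inside or outside $X$, since segments are definably connected. □

We say that a property of $v$ holds *generically* if it holds on some $V_\sigma$. By (b), every $H$-definable property or its negation holds generically. In particular, an $H$-definable function is generically $C^2$, and it and its partial derivatives up to order two have generically constant sign.

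For $v\in H^d$, we distinguish the differential $Dg(v)$ from the derivative $(g(v))'$ of the germ $g(v)$.

**Lemma 3.3** *Let $g$ be an $H$-definable mapping, defined generically.*

(a) *If $g$ is generically bounded by a real constant, then $Dg\preceq1/\rho$ on $V_\rho$ for some $\rho$.*

(b) *There are $\rho$ and an $H$-definable mapping $g^\partial$ with the following property. For each $H$-definable $X\subseteq V_\rho$, the mapping $(t,v)\mapsto g_t(v)$ is continuous for $t$ large and $v\in X_t$. For such $t$, every $C^1$ curve with $\xi(t)\in X_t$ satisfies*
$$\frac{d}{dt}g_t(\xi)=g^\partial_t(\xi)+Dg_t(\xi)\xi'.$$
*In particular, $(g(v))'=g^\partial(v)+Dg(v)v'$ for $v\in V_\rho$.*

*Proof* (a) On some $V_\rho$, each component of $g$ is bounded by a real constant and is convex or concave along each coordinate direction. Every $v\in V_\rho$ is the midpoint of coordinate segments of length $2\rho$ contained in $V_\rho$. This gives the bound.

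(b) Write $g(v)=g_0(h,v)$ with $g_0$ definable, and decompose the domain of $g_0$ as in Lemma 2.1. Generically, $(h,v)$ lies in one cell. If $\tilde g$ is the corresponding $C^1$ extension, put $g^\partial(v):=D_h\tilde g(h,v)h'$. □

An $H$-definable mapping $w$ is *negligible* if, for every $\sigma$, we have $|w|\le\sigma$ generically.

**Lemma 3.4** *If $w$ is negligible, there is $\rho_1$ such that, for all $\tau$, all $\sigma\preceq\rho_1$ and all $v\in V_\sigma$,*
$$Dw(v)\preceq\frac{\sigma}{\rho_1},\qquad w(v)\preceq\tau+\frac{\sigma^2}{\rho_1}. \tag{3}$$

*Proof* The second bound follows from the first and the mean value theorem, starting from a point of $V_\sigma$ where $|w|\le\tau$. The first bound persists when $\rho_1$ decreases. It therefore suffices to treat a scalar $w$ and one partial derivative $\partial_iw$. We work on sets $V_\rho$ where $w$ is $C^2$ and both $w$ and $\partial_iw$ have constant sign.

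Suppose that $|\partial_iw|\ge c>0$ on such a $V_\rho$. Moving a distance $\rho$ in the direction in which $|w|$ decreases shows that $|w|\ge c\rho$ on $V_\rho$. Hence
$$c\rho\le\sigma\quad\text{for every }\sigma. \tag{4}$$
This excludes $c=1$. So $|\partial_iw|<1$ generically, and Lemma 3.3(a) gives $D(\partial_iw)\preceq1/\rho$ on some $V_\rho$.

If $|\partial_iw|\le\sigma/\rho$ generically for every $\sigma$, the mean value theorem gives the claim with $\rho_1=\rho$. Otherwise $|\partial_iw|>\sigma_0/\rho$ generically for some $\sigma_0$. For small enough $\rho_1\prec\sigma_0$, the function $|\partial_iw|$ then lies between $c$ and $4c$ on $V_{\rho_1}$, for some $c>0$. Now (4), applied on $V_{\rho_1}$, gives the claim. □

### 3.3 The Two Possible Ranges of Accuracy

We distinguish two cases.

**Case A.** Some $a\in H$ with $a\to+\infty$ does not belong to $\mathcal R$.

**Case B.** Every element of $H$ tending to $+\infty$ belongs to $\mathcal R$.

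In Case A we can choose $a$ so that $\kappa:=a^\dagger$ satisfies, for every $\rho$,
$$\kappa\rho\preceq\rho',\qquad\text{and}\qquad \sigma'\prec\kappa\rho\ \text{ for some }\sigma. \tag{5}$$
The first relation holds because $a\prec\rho$.

For the second, suppose first that $\sqrt{\rho_*}\notin\mathcal R$ for some $\rho_*$, and take $a=\sqrt{\rho_*}$. Then $\sigma'\preceq\kappa\sigma$ for all $\sigma\preceq\rho_*$, which suffices. If instead $\mathcal R$ is closed under square roots, any $a$ will do. Indeed, $\rho^\dagger/(\log\rho)^2$ is integrable and $\kappa$ is not, so $(\sqrt\rho)'\prec\kappa\sqrt\rho\,(\log\rho)^2\prec\kappa\rho$.

In Case B, the next lemma takes the place of (5).

**Lemma 3.5** *In Case B the following assertions hold.*

(a) *A nonnegative $H$-definable function of $v$ is either generically bounded by a real constant, or generically at least some $\rho$.*

(b) *Let $g(v,r)\in[0,+\infty]$ be $H$-definable and nonincreasing in $r>0$. Suppose that, for every $\rho$, $g(v,\rho)<\rho'$ generically. Then there is a real $a>0$ such that, for every $\sigma$, $g(v,a)<\sigma'$ generically.*

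*Proof* The generic $H$-definable properties form a complete type. Let $\zeta=(\zeta_1,\dots,\zeta_d)$ realize it in an elementary extension of $H$. Let $K_j$ be the definable closure of $H\cup\{\zeta_1,\dots,\zeta_j\}$, which is again an elementary extension of $H$.

An element is *bounded* if its absolute value is at most a real number. Call an elementary extension $K$ *gapless* if each positive element of $K$ is bounded or is at least some $\rho$. A *bridge* is an interval $[a,\rho]$ with $a>0$ real and $\rho\in\mathcal R$. In a gapless $K$ we have two facts.

(i) *A $K$-definable subset of $K$ contains a bridge or misses a bridge.* Indeed, some bridge avoids its finitely many boundary points.

(ii) *Let $h$ be a $K$-definable function on a bridge. On a smaller bridge $[a,\rho]$, $h$ is $C^1$ and monotone, and either $h(r)-h(a)$ is bounded for every real $r\ge a$, or $|dh/dr|\ge\rho$ throughout.*

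To prove (ii), use (i) to make $h$ a monotone $C^1$ function with $m:=|dh/dr|$ monotone. If $m(r)$ is bounded for all large real $r$, the first alternative holds. Otherwise $m(r)$ exceeds an element of $\mathcal R$ for arbitrarily large real $r$. If $m$ is nondecreasing, the second alternative follows. If $m$ is nonincreasing, the set $\{r:m(r)\ge r\}$ contains a bridge $[a,\rho]$ by (i), and on it $m\ge m(\rho)\ge\rho$.

(a) We show by induction that $K_j$ is gapless. For $j=d$ this is the assertion, and for $K_0=H$ it is the hypothesis of Case B.

Suppose that $K_{j-1}$ is gapless and that $c\in K_j$ satisfies $\mathbb{R}<c<\mathcal R$. Then $c\notin K_{j-1}$. By the exchange property of definable closure, $\zeta_j=h(c)$ for a $K_{j-1}$-definable function $h$. By (i), every $K_{j-1}$-definable set containing $c$ contains a bridge. In particular, (ii) applies to $h$ and gives a bridge $[a,\rho]$.

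For each $\sigma$ choose $\beta_\sigma\in H$ with $|\zeta_j-\beta_\sigma|\le\sigma$. Then $|h-\beta_\sigma|\le\sigma$ on some bridge. For $\sigma\prec\rho$ this excludes the second alternative in (ii). The first alternative then gives $|\zeta_j-h(a)|\le3\sigma$ for every $\sigma$.

Write $h(a)=g_0(\zeta_1,\dots,\zeta_{j-1})$ with $g_0$ an $H$-definable function. Each $V_\sigma$ contains a point with $|v_j-g_0(v_1,\dots,v_{j-1})|\le3\sigma$. Changing its $j$-th coordinate, we find a point of $V_\sigma$ in the set $\{v_j=g_0(v_1,\dots,v_{j-1})\}$. This set has dimension less than $d$, contradicting Lemma 3.2(b).

(b) Work in $K_d$ and put $G(r):=g(\zeta,r)$. By monotonicity, $G(\rho)<\sigma'$ for all $\rho$ and $\sigma$. By (i), for each $\sigma$ we then have $G(r)<\sigma'$ for all large real $r$.

If $G$ vanishes at a real number, we are done. Otherwise $G$ is finite and positive on a bridge, and we apply (ii) to $\log G$.

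In the first alternative, $G(a)/G(r)$ is bounded for every real $r\ge a$. So $G(a)$ is at most a real multiple of each $\sigma'$, and Lemma 3.1 gives $G(a)<\sigma'$ for all $\sigma$.

In the second alternative, take a real $r\ge a$ with $G(r)<\rho'$. Then $G(r+1)\le\rho'\exp(-\rho)$. The right-hand side is an integrable element of $H$, so it is smaller than every $\sigma'$. □

### 3.4 A Differential Equation on the Graph

Put $\Phi(v,b):=\Psi^\partial(v)+D\Psi(v)b$ for $b\in H^d$. Generically, $\Phi(v,v')=(\Psi(v))'$. The next lemma shows that, up to the accuracies in $\mathcal R$, the velocity is a definable function of the position.

**Lemma 3.6** *There are $H$-definable mappings $F,w,e$ such that, generically,*
$$e(v)-\Phi(v,F(v))\in A(\Psi(v)+w(v)), \tag{6}$$
*and the following assertions hold.*

(a) *The mapping $w$ is negligible, and for every $\sigma$, $|e|\le\sigma'$ generically. In Case A, $e/\kappa$ is negligible.*

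(b) *For every $\rho$, $F(v)-v'\preceq\rho'$ generically.*

*Proof* (a) Call $(b,w,e)$ *admissible at $v$* if $e-\Phi(v,b)\in A(\Psi(v)+w)$. Let $\sigma$ be small, let $v\in V_\sigma$, and let $p$ be a $\sigma$-solution with residual $e_p\preceq\sigma'$. The triple
$$b=v',\qquad w=p-\Psi(v),\qquad e=e_p-w'$$
is admissible at $v$, and satisfies $w\preceq\sigma$ and $e\preceq\sigma'$.

In Case A, choose definably an admissible triple $(F(v),w(v),e(v))$ for which $|w|+|e|/\kappa$ is within $1$ of its infimum. By (5), this quantity is negligible, and (a) follows.

In Case B, let $g(v,r)$ be the infimum of $|e|$ over the admissible triples with $|w|\le r$. The triple above verifies the hypothesis of Lemma 3.5(b), which provides a real number $a$. Choose definably an admissible triple with $|w|\le a$ and $|e|\le g(v,a)+t^{-2}$. Again (a) follows.

(b) Let $p$ be a $\sigma$-solution with $\sigma\prec\rho$ small, and put $q(v):=\Phi(v,F(v))-p'$. This mapping is $H$-definable, and on $V_\sigma$
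$$q(v)=D\Psi(v)(F(v)-v')+O(\sigma'). \tag{7}$$
As $|D\Psi(v)b|\ge|b|$, it suffices to show that $|q|\le\rho'$ generically.

Suppose instead that $|q|>\rho'$ generically. Take $\rho_1$ from Lemma 3.4 for $w$. By Lemma 3.3(a), we can choose $\tau\prec\min\{\sigma,\rho_1\}$ so that on $V_\tau$ we have $|q|>\rho'$ and $|e|\le\sigma'$, and both $q/|q|$ and $D\Psi$ vary by $o(1)$.

Let $\tilde p$ be a $\tau_1$-solution with $\tau_1\prec\tau$ and residual $\tilde e\preceq\tau_1'$. Put $\tilde v:=\pi\tilde p$ and $\theta:=q(\tilde v)/|q(\tilde v)|$. By (7), $\theta=D\Psi(\tilde v)b+o(1)$ for a bounded $b\in H^d$. The point $v:=\tilde v+\tau b$ lies in $V_\tau$, and $w(v)\prec\tau$ by (3). Therefore
$$z:=\Psi(v)+w(v)-\tilde p=\tau(\theta+o(1)).$$
Since $\tilde p'-p'\preceq\sigma'$, the corresponding difference of values of $A$ is
$$z^*:=e(v)-\Phi(v,F(v))-(\tilde e-\tilde p')=-q(v)+O(\sigma')=-|q(v)|(\theta+o(1)).$$
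With $\lambda:=\tau/|q(v)|$ we get $z+\lambda z^*\prec\tau$, which contradicts (1). □

**Lemma 3.7** *The sets $V_\sigma$, $\sigma\in\mathcal R$, have a common point.*

*Proof* This is trivial if $d=0$, so let $d\ge1$.

*Case A.* We obtain the point by solving $\xi'=F_t(\xi)$. Put
$$Y:=\Psi+w,\qquad E:=e+w^\partial+Dw\,F .$$
Apply Lemma 3.4 to $(w,e/\kappa)$ to obtain $\rho_1$. By (5), choose $\rho_2$ with $\rho_2'\prec\kappa\rho_1$. Then $\rho_2\prec\rho_1$. Choose $\rho_3\preceq\min\{\rho_0,\rho_2\}$ so that on $V_{\rho_3}$ the relation (6) holds, $F(v)-v'\preceq\rho_2'$, and Lemma 3.3(b) applies to $\Psi$, $w$ and $F$.

We claim that
$$E(v)\prec\sigma\rho^\dagger\qquad\text{whenever }\rho\preceq\sigma\preceq\rho_3\text{ and }v\in V_\sigma. \tag{8}$$
Indeed,
$$E(v)=e(v)+(w(v))'+Dw(v)(F(v)-v').$$
By (3), the last term is $O(\sigma\rho_2'/\rho_1)$, hence $o(\kappa\sigma)$. Take $\tau\prec\rho$ and put $m:=\max\{\tau,\sigma^2/\rho_1\}\in\mathcal R$. By (3) and (5), the first two terms are $O(m')$. If $m=\tau$, then $m'\prec\rho'\preceq\sigma\rho^\dagger$. Otherwise, since $m\preceq\sigma$,
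$$m'\preceq m\sigma^\dagger=\sigma\sigma'/\rho_1\prec\kappa\sigma .$$
As $\kappa\preceq\rho^\dagger$, this proves (8).

For each $\rho\preceq\rho_3$, fix a $\tau$-solution $p_\rho$ with $\tau\prec\rho$, and a residual $e_\rho\prec\rho'$ of it. Put $v_\rho:=\pi p_\rho$, so that $Y(v_\rho)-p_\rho\prec\rho$. Since $Dw\prec1$ on $V_{\rho_3}$,
$$|v-v_\rho|\le2|Y(v)-Y(v_\rho)|\qquad(v\in V_{\rho_3}). \tag{9}$$
Thus each $v\in V_{\rho_3}$ belongs to $V_\sigma$ for $\sigma:=\max\{\rho,|Y(v)-p_\rho|\}\preceq\rho_3$. By (8),
$$|E(v)-e_\rho|\le\frac{\rho^\dagger}{2C^2}\max\{\rho,|Y(v)-p_\rho|\}\qquad(v\in V_{\rho_3}). \tag{10}$$

Let $X\subseteq V_{\rho_3}$ be the closed ball with centre $v_{\rho_3}$ and radius $3C\rho_3$. For each fixed $\rho$, the inequalities (9) and (10) transfer to $X_t$ for all large $t$.

Let $\xi$ solve $\xi'=F_t(\xi)$ in $X_t$ at large times. By (6) and Lemma 3.3(b),
$$E_t(\xi)-\frac{d}{dt}Y_t(\xi)\in A_t(Y_t(\xi)).$$
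Put $s_\rho(t):=\|Y_t(\xi(t))-p_\rho(t)\|$. By (2) and (10), beyond a time that depends only on $\rho$,
$$s_\rho'\le\tfrac12\rho^\dagger\max\{\rho,s_\rho\}\quad\text{a.e.}$$
Hence $\max\{1,s_\rho/\rho\}$ is nonincreasing from that time on.

By Peano's theorem, start such a solution at the centre of $X_t$ at a late time. Initially $s_{\rho_3}\le\rho_3$, so this inequality persists. By (9), $\|Y_t(v)-p_{\rho_3}(t)\|>\rho_3(t)$ on the boundary of $X_t$. So $\xi$ never reaches that boundary, and it extends to a half-line. For every $\rho\preceq\rho_3$ we now have $s_\rho=O(\rho)$, and (9) gives
$$\xi-v_\rho=O(\rho). \tag{11}$$

Suppose an $H$-definable set contains $V_\sigma$. For $\rho\prec\min\{\sigma,\rho_3\}$, it contains the ball with centre $v_\rho$ and radius $\sigma$. By transfer and (11), its fibres eventually contain $\xi(t)$. In view of Lemma 3.2(b), Lemma 2.1 yields $\xi\in H^d$. By (11), $\xi$ lies in every $V_\rho$.

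*Case B.* We show that for each component $F_j$ there is $b_j\in H$ such that
$$\text{for every }\sigma,\quad F_j-b_j\preceq\sigma'\ \text{ generically}. \tag{12}$$
This suffices. Let $\xi$ be a primitive of $(b_1,\dots,b_d)$. By (12) and Lemma 3.6(b), each $V_\sigma$ contains a point $v$ with $\xi'-v'\preceq\sigma'$, and then $\xi\in V_\sigma$.

Put $m:=|\nabla F_j|$. For every $\sigma$ we have $m\le\sigma'$ generically. Otherwise some $|\partial_iF_j|$ would be at least $\sigma'/d$ generically, so $F_j$ would vary by at least $\tau\sigma'/d$ on every small $V_\tau$. But it varies there by $O(\sigma')$, by Lemma 3.6(b).

If $m=0$ generically, (12) is clear. Otherwise Lemma 3.5(a), applied to $1/|\nabla\log m|$ when this is generically defined, leaves two possibilities.

First, $|\nabla\log m|\le1/\rho$ on some $V_\rho$. Fix a value $m_0$ of $m$ on $V_\rho$. Then $m\preceq m_0\preceq m$ on $V_\rho$, so $m_0\preceq\sigma'$ for all $\sigma$. As we are in Case B, $m_0$ is integrable. For
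$$\tau:=\Big(\int_t^\infty m_0\Big)^{-1/2}\in\mathcal R,$$
the germ $\tau m_0$ is integrable too. So any two values of $F_j$ on $V_\rho\cap V_\tau$ differ by an integrable germ, and any of them can serve as $b_j$.

Second, there are a real $\varepsilon>0$ and a signed coordinate vector $u$ with $\partial_u\log m\le-\varepsilon$ on some $V_\rho$. Take $\tau\preceq\rho$ with $m\le\rho'$ on $V_\tau$. For $v\in V_\tau$ and $0\le r\le\rho$ we have $m(v+ru)\le\exp(-\varepsilon r)m(v)$. Hence
$$|F_j(v+\rho u)-F_j(v)|\le m(v)/\varepsilon .$$
Also, any two values of $F_j$ on $V_\tau+\rho u$ differ by $O(\rho\rho'\exp(-\varepsilon\rho))$, which is integrable. Any of these values can serve as $b_j$. □

*Proof of Theorem 3.1* Let $\xi$ belong to all the sets $V_\sigma$. Every generic property holds at $\xi$. By (6), the point $\Psi(\xi)+w(\xi)$ has the residual
$$e(\xi)+(w(\xi))'+D\Psi(\xi)(\xi'-F(\xi)).$$
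By Lemma 3.6, this is $O(\sigma')$ for every $\sigma\in\mathcal R$, which contradicts Lemma 3.1. Hence some residual is integrable. □

*Remark 3.1* (i) The bounded remainder cannot be replaced by a convergent one. For $A(x_1,x_2)=(x_2,-x_1)$, the solutions run along circles.

(ii) The curve $y$ cannot always be taken to be a finite sum of monomials in $t$ and its iterated logarithms. For $A_t\equiv-1/\log t$ on $\mathbb{R}$, the solutions have the divergent expansion $\sum_{k\ge0}k!\,t/(\log t)^{k+1}$, all of whose terms are unbounded.

## 4 Applications

We first treat quasiconvex minimization, then nonexpansive iterations, and finally the question raised in [1].

### 4.1 The Asymptotic Flag of a Quasiconvex Function

**Definition 4.1** Let $f$ be proper, lsc and quasiconvex. A sequence $(x_j)$ in $\operatorname{dom}f$ is a *descent sequence* if $f(x_j)$ is nonincreasing, the steps $\Delta_j:=x_{j+1}-x_j$ are bounded, and each step is of one of two types:

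(P) $-\Delta_j$ is normal to $S_{f(x_{j+1})}(f)$ at $x_{j+1}$;

(G) $-\Delta_j$ is normal to $S_{f(x_j)}(f)$ at $x_j$.

We also require $\sum_j\eta_j<+\infty$, where $\eta_j:=|\Delta_j|^2$ for steps of type (G) and $\eta_j:=0$ for steps of type (P).

Suppose that $f$ is bounded from below. The proximal point method with bounded positive parameters then produces descent sequences of type (P). If $f$ is differentiable, the gradient method with bounded step sizes satisfying Armijo's condition produces descent sequences of type (G). In both cases $|\Delta_j|^2$ is at most a constant times $f(x_j)-f(x_{j+1})$. The step sizes need not follow any definable rule.

For the gradient method with Armijo steps, Kiwiel and Murty [17] showed that the iterates either converge or form a minimizing sequence tending to infinity. The next theorem describes how they do so.

**Theorem 4.1** *Let $f$ be definable, proper, lsc and quasiconvex, with $\operatorname{argmin}f=\emptyset$, and let $\mu:=\inf f$. There are a curve $\gamma:\,]\mu,\alpha_0]\to\mathbb{R}^n$ and orthonormal vectors $u_1,\dots,u_k$, $k\ge1$, such that the following assertions hold.*

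(a) *For every unbounded descent sequence, $f(x_j)\to\mu$ and $x_j-\gamma(f(x_j))$ converges.*

(b) *Every unbounded descent sequence has the asymptotic flag $(u_1,\dots,u_k)$, with convergent remainder.*

(c) *$f_q^\infty(u_1)\le0$, and $u_i\in S_\alpha(f)^{\infty i}[u_1,\dots,u_{i-1}]$ for all $\alpha>\mu$ and $i\le k$.*

*Proof* Put $\alpha(t):=\mu+1/t$ if $\mu$ is finite, and $\alpha(t):=-t$ otherwise. Let $K_t:=S_{\alpha(t)}(f)$, and apply Theorem 3.1 to $A_t=N_{K_t}$ to obtain $y$ and $e$. Since $y(t)\in K_t$ and $\bigcap_tK_t=\emptyset$, the curve $y$ is unbounded. Let $(u_1,\dots,u_k)$ be its flag, and define $\gamma(\alpha(t)):=y(t)$.

For $\alpha>\mu$, the curve $y$ eventually lies in $S_\alpha(f)$, which gives the inclusions in (c). In particular, $u_1$ is a recession direction of $S_{f(x)}(f)$ for every $x\in\operatorname{dom}f$. Thus $f^\infty_q(u_1)\le0$.

Assertion (b) follows from (a) and Lemma 2.2(d), so it remains to prove (a). Suppose that $f(x_j)\ge\alpha>\mu$ for all $j$. Any $z\in S_\alpha(f)$ then satisfies $|x_{j+1}-z|^2\le|x_j-z|^2+\eta_j$, so the sequence is bounded. Hence $f(x_j)\to\mu$. Define $t_j\uparrow+\infty$ by $\alpha(t_j)=f(x_j)$, and put $w_j:=x_j-y(t_j)$ for large $j$.

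*A basic inequality.* The germ $\nu:=y'-e$ is nonzero because $y$ is unbounded, and $-\nu\in N_{K_t}(y)$. Put $\theta:=\nu/|\nu|$ and
$$\varphi_t(z):=\begin{cases}\langle\theta(t),z\rangle,&\text{if }y(t)+z\in K_t,\\+\infty,&\text{otherwise.}\end{cases}$$
These functions are lsc, nonnegative and zero at the origin. Let
$$\ell_j:=\int_{t_j}^{t_{j+1}}|\nu|,\qquad\varepsilon_j:=\int_{t_j}^{t_{j+1}}(|\theta'|+|e|).$$
Then $\sum\varepsilon_j<+\infty$, and
$$y(t_{j+1})-y(t_j)=\ell_j\theta(t_{j+1})+\delta_j,\qquad|\delta_j|\le\varepsilon_j(1+\ell_j).$$

Let $z\in H^n$ be bounded, with $\varphi_t(z(t))$ eventually finite. Write $z_j:=z(t_j)$, $d_j:=w_j-z_j$ and $M:=\sup_j|\Delta_j|$. We claim that, for large $j$,
$$\begin{aligned}&|d_{j+1}|^2+2\ell_j\big(\varphi_{t_{j+1}}(w_{j+1})-\varphi_{t_{j+1}}(z_{j+1})\big)+(\ell_j-M)_+^2\\&\qquad\le\Big(\sqrt{|d_j|^2+\eta_j}+|\delta_j|+|z_{j+1}-z_j|\Big)^2 .\end{aligned} \tag{13}$$
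We start from the identity
$$d_{j+1}+\ell_j\theta(t_{j+1})=d_j+\Delta_j-\delta_j-(z_{j+1}-z_j).$$
For a step of type (G) we have $\langle\Delta_j,d_j\rangle\le0$, so $|d_j+\Delta_j|^2\le|d_j|^2+\eta_j$. Taking squared norms gives (13). For a step of type (P) we have $\langle\Delta_j,d_{j+1}\rangle\le0$. Moving $\Delta_j$ to the left and taking squared norms again gives (13).

*Boundedness.* Take $z=0$ and put $R_j:=(|w_j|^2+\eta_j)^{1/2}$. By (13), $\ell_j\le M+R_j+|\delta_j|$. Hence, for large $j$,
$$|\delta_j|\le2\varepsilon_j(1+M+R_j).$$
Since $|w_{j+1}|\le R_j+|\delta_j|$, there is a constant $C_1$ with
$$1+|w_{j+1}|^2\le(1+C_1\varepsilon_j)(1+|w_j|^2+\eta_j).$$
Thus $(w_j)$ is bounded and $\sum|\delta_j|<+\infty$. Summing (13) gives
$$\sum_j\ell_j\,\varphi_{t_{j+1}}(w_{j+1})<+\infty. \tag{14}$$

*Convergence.* We adapt Opial's argument [18]. For $c\in\mathbb{R}^n$ and $r>0$, let $m_{c,r}(t)$ be the minimum of $\varphi_t$ on the closed ball with centre $c$ and radius $r$. This germ belongs to $H$ or is eventually $+\infty$. Call it *summable* if it belongs to $H$ and a tail of $\sum\ell_jm_{c,r}(t_{j+1})$ is finite.

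Suppose that every cluster point $c$ of $(w_j)$ has a radius $r$ for which $m_{c,r}$ is not summable. Finitely many of the corresponding open balls cover the cluster set, so together they contain $w_j$ for all large $j$. As $H$ is totally ordered, one of these finitely many germs is the least. At $t_j$ it is eventually at most $\varphi_{t_j}(w_j)$, which contradicts (14).

So there is a cluster point $c$ for which every $m_{c,r}$ is summable. Given $r$, definable choice provides $z\in H^n$ with $|z-c|\le r$ and $\varphi_t(z(t))=m_{c,r}(t)$. As $z'$ is integrable, (13) shows that $|w_j-z_j|$ converges. Its limit is at most $r$, because $c$ is a cluster point. Hence $\limsup|w_j-c|\le2r$ for every $r>0$, and $w_j\to c$. □

The next example shows that all $n$ orders may be needed.

*Example 4.1* Let $f(x)=\sum_{i=1}^nx_i^{-i}$ on the open positive orthant, and $f=+\infty$ elsewhere. Its gradient curves satisfy
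$$x_i(s)^{i+2}=i(i+2)s+x_i(0)^{i+2}.$$
When parametrized by the level of $f$, they solve $x'\in-N_{K_t}(x)$. By Theorem 3.1, the flag of $f$ is therefore the whole canonical basis of $\mathbb{R}^n$, in its natural order.

### 4.2 Orbits of Nonexpansive Mappings in an Arbitrary Norm

**Theorem 4.2** *Let $T:\mathbb{R}^n\to\mathbb{R}^n$ be definable and nonexpansive for some norm. There is $y\in H^n$ such that*
$$T^j(x)=y(j)+O(1)\qquad\text{for every }x\in\mathbb{R}^n.$$
*Thus all orbits have the same asymptotic flag, which is empty if and only if $T$ has a fixed point.*

*Proof* Apply Theorem 3.1 to $A=I-T$, so that $T(y)=y+y'-e$. Comparing $y$ with the constant curve $0$ in (2) gives $y\preceq t$. So $y'$ is bounded and $y''$ is integrable. As $|e|$ is integrable and eventually monotone, the vectors
$$\delta_j:=y(j+1)-T(y(j))=y(j+1)-y(j)-y'(j)+e(j)$$
form an absolutely convergent series. The first assertion now follows from
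$$\|T^{j+1}(x)-y(j+1)\|\le\|T^j(x)-y(j)\|+\|\delta_j\|.$$

If $y$ is bounded, it converges while $y'$ and $e$ tend to $0$, so its limit is a fixed point. Conversely, a fixed point has a bounded orbit. □

In particular, if $T$ has no fixed point, then $T^j(x)/|T^j(x)|$ converges. Definability is thus a condition of the kind asked for in [4], and the counterexample given there shows that it cannot simply be dropped.

*Example 4.2* The Shapley operator $T$ of a zero-sum stochastic game with $n$ states is nonexpansive for the maximum norm. The value of the $j$-stage game is $v_j=T^j(0)/j$. If $T$ is definable, as in [10], then
$$v_j=y(j)/j+O(1/j).$$
In particular, every linear combination of the coordinates of $jv_j$ is bounded, tends to $+\infty$, or tends to $-\infty$.

### 4.3 Quasiconvexity of the Asymptotic Function

It is shown in [1, Proposition 2.5] that $f^\infty$ is quasiconvex for every quasiconvex $f$ on $\mathbb{R}$, and the case of higher dimension is left open there. The answer again depends on definability. The proof is elementary and independent of Section 3.

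**Proposition 4.1** *The following assertions hold.*

(a) *If $f$ is definable, proper and quasiconvex, then $f^\infty$ is quasiconvex.*

(b) *Let $g:\mathbb{R}^n\to[0,+\infty]$ be lsc and positively homogeneous, with $g(0)=0$. Then $g=f^\infty$ for some proper, lsc, quasiconvex function $f$.*

*Proof* (a) For each $z$, the function $t\mapsto\operatorname{dist}(tz,\operatorname{epi}f)/t$ is definable, so it has a limit. This limit is zero when $z\in\operatorname{epi}f^\infty$.

Let $(u,\alpha),(v,\alpha)\in\operatorname{epi}f^\infty$. We can thus choose $(x_t,\alpha_t),(y_t,\beta_t)\in\operatorname{epi}f$ whose quotients by $t$ tend to these two points. For $s\in[0,1]$, quasiconvexity gives
$$\big(sx_t+(1-s)y_t,\ \max\{\alpha_t,\beta_t\}\big)\in\operatorname{epi}f.$$
Dividing by $t$ yields $f^\infty(su+(1-s)v)\le\alpha$.

(b) Let $(a_j)$ be a sequence in $K:=S_1(g)$ having every point of $K$ as a cluster point. Choose positive numbers $\lambda_j$, strictly increasing to $+\infty$, such that
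$$R_j:=\max_{i<j}\lambda_i|a_i|\le\lambda_j/j\qquad(R_1:=0).$$
Define
$$C_j:=\operatorname{conv}\{0,\lambda_1a_1,\dots,\lambda_ja_j\},\qquad f(x):=\inf\{\lambda_j:x\in C_j\}.$$
The nonempty sublevel sets of $f$ are the $C_j$, so $f$ is proper, lsc and quasiconvex.

Since $\lambda_j(a_j,1)\in\operatorname{epi}f$, the closed cone $\operatorname{epi}f^\infty$ contains $K\times\{1\}$. Hence it contains $\operatorname{epi}g$.

Conversely, let $(x,\alpha)\in\operatorname{epi}f$ with $\lambda_j\le\alpha<\lambda_{j+1}$. Then $x$ lies within $R_j$ of the segment $[0,\lambda_ja_j]$, on which $g\le\alpha$. So
$$\operatorname{dist}((x,\alpha),\operatorname{epi}g)\le\alpha/j.$$
As $(x,\alpha)$ tends to infinity in $\operatorname{epi}f$, so does $j$. Therefore $\operatorname{epi}f^\infty\subseteq\operatorname{epi}g$. □

*Example 4.3* On $\mathbb{R}^2$, the function $g(u)=\min\{|u_1|,|u_2|\}$ vanishes at $(1,0)$ and $(0,1)$, but not at their midpoint. By (b), it is the asymptotic function of a quasiconvex function. So the question of [1] has a negative answer already in the plane.

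## 5 Conclusions

For definable nonexpansive dynamics in finite dimension, the unbounded part of every solution is described by one non-oscillating curve. In quasiconvex minimization this gives the second order asymptotic cone, and its higher order analogues, a dynamical meaning. A definable lsc quasiconvex function without minimizers selects a finite chain of directions in these cones, and every unbounded descent sequence follows that chain.

The proof uses a maximal Hardy field and gives no formula for the directions. It remains open to express $u_2,\dots,u_k$ through asymptotic objects attached to $f$, and to compute them from a description of $f$.
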